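# Hard Model of Thermostatically Controlled Loads: Arithmetic of the Oscillating Modes

Claude

*Autonomous unpublished manuscript*

**An ensemble of noisy bang-bang thermostats recovers from a perturbation through the modes of a non-self-adjoint Fokker-Planck operator. Its nonzero eigenvalues have been described both as all real and as all complex. We ask which of them oscillate. For the standard model, with linear drift, positive diffusion and Gaussian tails, we prove that the high-lying spectrum has three parts: a real ladder holding all but a vanishing fraction of the eigenvalues, a parabola, and sporadic complex pairs close to the real axis. The sporadic pairs are attached to good rational approximations of one temperature ratio, $\eta$. For almost all parameters their number grows as the logarithm of the decay rate, with an explicit coefficient. It is finite if $\eta$ is badly approximable and the noise is strong. It grows as a square root if $\eta$ is rational with $|\eta|>1$, for all but countably many noise levels. If $|\eta|>1$ and $\eta$ is not badly approximable, exceptional points are dense in the noise level, and for a residual set of noise levels the mode-by-mode expansion of the switching flux diverges at every time. Grouping neighboring modes in pairs restores convergence for all parameters.**

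The Fokker-Planck (FP) description of Thermostatically Controlled Loads (TCL) is due to Malhamé and Chong [1,2]. Its spectrum is used in demand response studies, because it describes how a synchronized ensemble returns to the steady state. Callaway [3] proposed that the spectrum is real and equidistant. Chertkov and Chernyak [4] objected that all nonzero eigenvalues are complex. Their determinant, in Appendix A of [4], is built from modes set to zero outside the comfort zone. The FP equations and the steady state of [4], however, extend beyond the zone. We keep these tails, and find that neither description holds.

We consider the **hard model** of [4]. The temperature of a cooling device obeys $dx=-(x-x_\mp)\,dt/\tau+\sqrt{2\kappa}\,dB_t$, where $B_t$ is Brownian motion, with $x_-$ in the **on** state ($\uparrow$) and $x_+$ in the **off** state ($\downarrow$). The device turns off at $x_\downarrow$ and on at $x_\uparrow$. Throughout, $x_-<x_\downarrow<x_\uparrow<x_+$ and $\kappa,\tau>0$. When $\kappa$ varies, the other parameters are fixed. Put

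$$
\Delta=\frac{x_\uparrow-x_\downarrow}{\sqrt{2\kappa\tau}},\quad W=\frac{x_+-x_-}{\sqrt{2\kappa\tau}},\quad \gamma=\frac{x_\downarrow-x_-}{x_\uparrow-x_\downarrow},\quad \eta=\frac{x_\downarrow+x_\uparrow-x_--x_+}{x_\uparrow-x_\downarrow},\tag{1}
$$

$$
h=\frac{\Delta W}{2},\qquad c=\frac{W^2+\eta^2\Delta^2}{4}+\frac{\Delta^2}{12},\qquad y_0=\frac{\eta(\eta^2-1)\Delta^2}{6}.\tag{2}
$$

The **asymmetry** $\eta$ does not depend on the noise. The condition $|\eta|\le1$ means that the heating and cooling speeds coincide somewhere in the comfort zone. Let $\|\cdot\|$ be the distance to the nearest integer. A number $\eta$ is *badly approximable* if $\liminf_{m\to\infty} m\|m\eta\|>0$. The golden ratio is badly approximable, while rationals and almost all reals are not.

A mode with eigenvalue $\lambda$ decays as $e^{-\lambda t}$. Counting "up to $\Lambda$" means $\operatorname{Re}\tau\lambda\le\Lambda$, and we write $M=\Delta\sqrt{2\Lambda}/\pi$. We prove four results.

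**(1) Ladder and parabola.** For every large integer $m$ there is a pair of simple **rotating** eigenvalues

$$
\tau\lambda_m^\pm=\frac12\left[\frac{(\pi m\pm ih)^2}{\Delta^2}+c-1\right]+O(1/m).\tag{3}
$$

There are $2M+O(1)$ of them up to $\Lambda$. Call the other non-real eigenvalues **sporadic**, and let $S(\Lambda)$ count them. Then $S(\Lambda)=O(\sqrt\Lambda)$, and the number of real eigenvalues up to $\Lambda$ is

$$
\Lambda-\frac{W+\Delta}{\pi}\sqrt{2\Lambda}-S(\Lambda)+O(1).\tag{4}
$$

For a fixed integer $N\ge0$ and large $\kappa$, exactly $N+1$ eigenvalues have $\operatorname{Re}\tau\lambda<N+\frac12$. They are real and tend to $0,1/\tau,\dots,N/\tau$ as $\kappa\to\infty$.

**(2) Selection rule.** To each integer triple $(m,n,j)$ with $m\ge1$ assign

$$
\nu^\circ=1+2(j+m\gamma),\qquad u=2\nu^\circ+1-c-\frac{\pi^2m^2}{\Delta^2},\qquad y=y_0+\frac{2\pi^2}{\Delta^2}\,m(m\eta-n),\tag{5}
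$$

$$
\mathcal E(u,y)=\eta^2h^2-u^2-\big[(y+\eta u)\sinh h-\eta h\cosh h\big]^2 .\tag{6}
$$

For each $\theta>0$ the following holds with finitely many exceptions. Every triple with $\mathcal E\ge\theta$ carries a sporadic pair, with

$$
\operatorname{Re}\tau\lambda=\nu^\circ+O(1/m),\qquad \operatorname{Im}\tau\lambda=\pm\frac{\Delta^2\,\big(\sqrt{\mathcal E}+o(1)\big)}{2\pi^2m\sinh h}.\tag{7}
$$

Conversely, every sporadic pair has $\tau\lambda=\nu^\circ+O(1/m)$ for a triple with $\mathcal E\ge-\theta$, and different pairs belong to different triples. Thus a pair oscillates when its point $(u,y)$ falls inside an explicit ellipse.

**(3) Counting laws.**

* (a) If $\eta$ is rational and $|\eta|\le1$, then $S$ is bounded.
* (b) Let $|\eta|>1$ be rational with reduced denominator $q$, and let $\gamma$ or $\pi^2/\Delta^2$ be irrational. Then $S(\Lambda)\sim LM/(2q)$, where $L>0$ is the length of the chord $\{u:\mathcal E(u,y_0)>0\}$.
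* (c) If $\eta$ is irrational, then $S(\Lambda)=o(\sqrt\Lambda)$. If $\eta$ lies outside a fixed Lebesgue null set, then for almost every $\kappa$

$$
S(\Lambda)\sim\frac{\eta^2h^2\Delta^2}{8\pi\sinh h}\,\log\Lambda .\tag{8}
$$

* (d) If $\eta$ is badly approximable, $S$ is bounded for every sufficiently large $\kappa$. If it is not, and $|\eta|>1$, then $S$ is unbounded for almost every $\kappa$.

**(4) Spectral expansion.** Start all devices at $(x_\uparrow,\uparrow)$, and let $J(t)$ be the subsequent flux of switch-on events. Let $G_s$ be the Laplace transform of the cycle time. For all parameters and all $t>0$,

$$
J(t)=\sum_\lambda\operatorname*{Res}_{s=-\lambda}\frac{e^{st}G_s}{1-G_s},\tag{9}
$$

and the series converges absolutely once neighboring terms are suitably grouped, at most two at a time. The grouping cannot be dropped. Suppose $|\eta|>1$ and $\eta$ is not badly approximable. Then $G_s/(1-G_s)$ has a double pole for a dense set of $\kappa$. For a dense $G_\delta$ set of $\kappa$, the individual terms of Eq. (9) are unbounded for every $t>0$.

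The closest earlier results concern other operators. A diffusionless TCL model with constant speeds is solved in Lambert functions in [5]. Real and complex relaxation modes both occur for integrate-and-fire neurons [6]. Brownian motion on an interval with jumps from the boundary has a real spectrum [7], and its multiplicities and basis properties depend on the rationality of the jump point [8]. Elton, Levitin and Polterovich [9] found a Dirac pencil whose density of real eigenvalues depends on the rationality of a parameter. They also reduce the problem to a perturbed trigonometric equation, and Result 3(b) is an effect of their kind. Bad approximability controls the number of spectral gaps of some self-adjoint quantum graphs [10]. In the hard model the quality of each rational approximation decides whether particular eigenvalues are real. We know of no earlier counterpart of Eqs. (6) and (8).

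Section I derives the spectral condition. Sections II–V prove Results 1–4 in order, and Section VI concludes. Appendix A supplies the special-function estimates.

## I. Fokker-Planck Equations & Spectral Condition

The densities $P_\uparrow$ on $(x_\downarrow,\infty)$ and $P_\downarrow$ on $(-\infty,x_\uparrow)$ satisfy [1,4]

$$
\begin{aligned}
\partial_tP_\uparrow&=\kappa\partial_x^2P_\uparrow+\partial_x\Big(\frac{x-x_-}{\tau}P_\uparrow\Big)-\kappa\,\partial_xP_\downarrow(x_\uparrow)\,\delta(x-x_\uparrow),\\
\partial_tP_\downarrow&=\kappa\partial_x^2P_\downarrow+\partial_x\Big(\frac{x-x_+}{\tau}P_\downarrow\Big)+\kappa\,\partial_xP_\uparrow(x_\downarrow)\,\delta(x-x_\downarrow),
\end{aligned}\tag{10}
$$

with $P_\uparrow(x_\downarrow)=P_\downarrow(x_\uparrow)=0$. Use the coordinate $z=(x-x_-)/\sqrt{2\kappa\tau}$ in the on state and $z=(x_+-x)/\sqrt{2\kappa\tau}$ in the off state. The on state is entered at $a_1$ and left at $a_0$. The off state is entered at $b_1$ and left at $b_0$. Here

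$$
a_{1,0}=\tfrac12(W+\eta\Delta\pm\Delta),\qquad b_{1,0}=\tfrac12(W-\eta\Delta\pm\Delta),\qquad a_0=\gamma\Delta .
$$

All four numbers are positive, so $W>|\eta|\Delta$.

A mode is a nonzero solution $P_\sigma=e^{-\lambda t}e^{-z^2}g_\sigma(z)$ with $\int|g_\sigma|^2e^{-z^2}dz<\infty$. This is the usual Gaussian tail condition. The steady state satisfies it, and it excludes power-law tails. With $\nu=\tau\lambda$, Eqs. (10) become

$$
(e^{-z^2}g_\uparrow')'+2\nu e^{-z^2}g_\uparrow=-J_\downarrow\,\delta(z-a_1),\qquad g_\uparrow(a_0)=0,\qquad e^{-a_0^2}g_\uparrow'(a_0)=J_\uparrow,
$$

together with the same relations with $(\uparrow,a)$ and $(\downarrow,b)$ exchanged. The two numbers $J_\uparrow,J_\downarrow$ therefore determine the solution.

The tail condition says that $g_\uparrow$ is a multiple of the Hermite function $H_\nu$ for $z>a_1$. Equivalently, the Wronskian $e^{-z^2}(g_\uparrow'H_\nu-g_\uparrow H_\nu')$ vanishes there. This Wronskian equals $J_\uparrow H_\nu(a_0)$ on $(a_0,a_1)$ and jumps by $-J_\downarrow H_\nu(a_1)$ at $a_1$. Hence modes correspond one-to-one to nonzero solutions of

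$$
J_\uparrow H_\nu(a_0)=J_\downarrow H_\nu(a_1),\qquad J_\downarrow H_\nu(b_0)=J_\uparrow H_\nu(b_1).\tag{11}
$$

The eigenvalues are the roots of

$$
H_\nu(a_1)H_\nu(b_1)-H_\nu(a_0)H_\nu(b_0)=0,\tag{12}
$$

and we count each with its order as a root.

The first-passage formula for the Ornstein-Uhlenbeck process [11] gives

$$
G_s=\frac{H_\nu(a_1)H_\nu(b_1)}{H_\nu(a_0)H_\nu(b_0)},\qquad \nu=-s\tau .
$$

So Eq. (12) is the relation $G_s=1$ of [4], cleared of denominators. For $\operatorname{Re}\nu<0$ the denominator is nonzero, since its zeros are Dirichlet eigenvalues of a nonnegative self-adjoint operator. There $|G_s|<1$ as well. All eigenvalues therefore have $\operatorname{Re}\nu\ge0$.

## II. Spectral Analysis: Ladder & Parabola

We locate the eigenvalues far from the real axis, count those near it, and then treat strong noise.

Let $\operatorname{Re}\nu\ge-\frac12$ and $k=\sqrt{2\nu+1}$, so that $|\arg k|\le\pi/4$. Appendix A shows that, up to a nonzero factor independent of $z$, the function $e^{-z^2/2}H_\nu(z)$ equals

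$$
\Psi(z)=\tfrac12\big[e^{i\pi\nu/2}f_+(z)+e^{-i\pi\nu/2}f_-(z)\big],
$$

where, as $|\nu|\to\infty$,

$$
f_\pm(z)=e^{\mp ikz}\big(1+O(1/|k|)\big)\qquad\text{for bounded complex }z,\tag{13}
$$

$$
f_\pm(z)=e^{\mp i\varphi(z)}+O(|k|^{-2}),\quad \varphi(z)=kz-\frac{z^3}{6k},\qquad\text{for bounded real }z\text{ and bounded }\operatorname{Im}k.\tag{14}
$$

The errors are uniform in $z$, hence locally uniform in $\kappa$. Since $a_1^2-a_0^2+b_1^2-b_0^2=4h$, the eigenvalues are the zeros of

$$
F=F_1-F_0,\qquad F_1=e^{h}\Psi(a_1)\Psi(b_1),\qquad F_0=e^{-h}\Psi(a_0)\Psi(b_0),
$$

and $G=F_1/F_0$. The functions $\Psi$ and $F$ are analytic in $\nu$ and real for real $\nu$.

We need three phase differences. With $\tilde k=k-c/(2k)$, expansion of the cubes gives the exact identities

$$
\begin{aligned}
\alpha&\doteq\varphi(a_1)-\varphi(a_0)=\Delta\tilde k-\frac{\Delta\eta h}{2k},\qquad
\beta\doteq\varphi(b_1)-\varphi(b_0)=\Delta\tilde k+\frac{\Delta\eta h}{2k},\\
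d&\doteq\tfrac12\big[\varphi(a_0)+\varphi(a_1)-\varphi(b_0)-\varphi(b_1)\big]=\eta\Delta\tilde k+\frac{\Delta y_0}{2k}.
\end{aligned}\tag{15}
$$

### A. Rotating Modes

We have $\operatorname{Im}\nu=\operatorname{Re}k\,\operatorname{Im}k$. For large positive $\operatorname{Im}\nu$ and bounded $z\ge0$ it follows that $2z\operatorname{Im}k\le\operatorname{Im}\nu$. The $f_-$ term then dominates $\Psi$, so $F_0\neq0$, and Eq. (13) gives

$$
G=e^{2h+2ik\Delta}\Big[1+O\big(1/|k|+e^{-2\operatorname{Im}\nu}\big)\Big].\tag{16}
$$

Put $r_0=\min(h,1)/2$. Fix $R\ge1$ so large that the logarithm of the bracket has modulus below $r_0$ whenever $\operatorname{Im}\nu\ge R$. Every eigenvalue in this region lies in a disc $|k\Delta-\pi m-ih|\le r_0$ for some integer $m$.

On such a disc $\operatorname{Im}\nu$ is of order $m$, so the bracket is $1+O(1/m)$. By Rouché's theorem, for large $m$ the disc contains exactly one eigenvalue, and it is simple. Since $\operatorname{Im}k$ is bounded there, Eqs. (14) and (15) give

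$$
G=e^{2h+2i\Delta\tilde k}\big(1+O(m^{-2})\big).
$$

At the eigenvalue, therefore, $\Delta\tilde k=\pi m+ih+O(m^{-2})$. Squaring yields Eq. (3), and the lower half-plane follows by conjugation. Apart from finitely many, all other eigenvalues lie in the strip $|\operatorname{Im}\nu|<R$.

### B. The Strip

For bounded $\operatorname{Im}\nu$, Eq. (14) gives

$$
\Psi(z)=\cos\big(\pi\nu/2-\varphi(z)\big)+O(|k|^{-2}).\tag{17}
$$

Let $\mu$ be real and large, let $\zeta$ be complex and bounded, and evaluate $k$ at $\mu$. Converting products of cosines into sums, we obtain

$$
F(\mu+\zeta)=\rho\cos(\Phi+\pi\zeta)+\sinh h\,\cos(\eta\Delta k)+O(1/k),\tag{18}
$$

$$
\rho=\sqrt{\sinh^2h+\sin^2\Delta k},\qquad \Phi(\mu)=\pi\mu-(W+\Delta)k+\arg\big(1-e^{-2h+2i\Delta k}\big).
$$

The argument lies in $(-\pi/2,\pi/2)$, and $\Phi'=\pi+O(1/k)$. Because $\rho\ge\sinh h$, the leading part of Eq. (18) has only real zeros in $\zeta$.

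For large integers $l$, define $\mu_l$ by $\Phi(\mu_l)=\pi l$. Then

$$
(-1)^lF(\mu_l+\zeta)=\rho\,(\cos\pi\zeta+e_l)+o(1),\qquad e_l\in[-1,1],
$$

with $e_{l+1}=-e_l+o(1)$ and $\mu_{l+1}-\mu_l\to1$. Call $l$ a *cut* if $e_l\ge-\frac12$. Large consecutive cuts $l<l'$ differ by $1$ or $2$.

Consider the rectangle $\mu_l\le\operatorname{Re}\nu\le\mu_{l'}$, $|\operatorname{Im}\nu|\le R$. On its boundary $|\cos\pi\zeta+e_l|\ge\frac12-o(1)$, and this function has $l'-l$ zeros inside. By Rouché's theorem so does $F$. The strip thus contains $\Phi(\Lambda)/\pi+O(1)$ eigenvalues up to $\Lambda$, which proves Eq. (4). The bound $S=O(\sqrt\Lambda)$ is proved at the start of Section IV.

### C. Strong Noise

Let $0\le\operatorname{Re}\nu\le N+1$ and $\operatorname{Im}\nu\to+\infty$. Then $\operatorname{Im}k\to\infty$ and $|k|=o(\operatorname{Im}\nu)$. Eq. (13) on $|z|\le2$ and Cauchy's estimate give $H_\nu'/H_\nu=z+ik+o(1)$ on $[0,1]$. Hence $|H_\nu(z)|$ decreases strictly on $[0,1]$ once $|\operatorname{Im}\nu|$ exceeds a constant independent of $\kappa$. For $\kappa$ so large that $a_1,b_1\le1$, this excludes roots of Eq. (12) with such $\nu$.

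On compact sets of $\nu$, as $\kappa\to\infty$, the left side of Eq. (12) divided by $\Delta$ tends uniformly to

$$
2H_\nu(0)H_\nu'(0)=-\frac{2^{\nu+1}\sqrt\pi}{\Gamma(-\nu)} .
$$

The limit has simple zeros at $0,1,2,\dots$ and no others. Hurwitz's theorem and conjugation symmetry give the last assertion of Result 1. An equidistant real ladder, as proposed in [3], is thus the strong-noise limit of the low-lying spectrum.

## III. Sporadic Modes: Selection Rule

Eigenvalues in the strip can leave the real axis only where the leading part of Eq. (18) nearly has a double zero. We first find these places and then resolve $F$ around them.

### A. Resonances

Take a sequence of non-real zeros $\nu$ in the strip with $\mu=\operatorname{Re}\nu\to\infty$. Along a subsequence, the leading part of Eq. (18) converges. The limit has only real zeros, so $\operatorname{Im}\nu\to0$. Both $\nu$ and $\bar\nu$ are zeros of $F$, so the limit has a multiple zero at $\zeta=0$.

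A multiple zero requires $\rho-\sinh h\,|\cos\eta\Delta k|\to0$. This forces $\sin\Delta k\to0$ and $\sin\eta\Delta k\to0$. The argument applies to every subsequence, so along the whole sequence there are integers $m\to\infty$ and $n$ with

$$
\Delta k-\pi m\to0,\qquad m\eta-n\to0.\tag{19}
$$

Under Eq. (19), the four phases in Eq. (17) agree modulo $\pi$ up to $o(1)$. Within a bounded distance of the point in question,

$$
(-1)^nF(\nu)=2\sinh h\,\cos^2(\pi\nu/2-\pi m\gamma)+o(1).\tag{20}
$$

Our zeros therefore satisfy $\nu=\nu^\circ+o(1)$ for some integer $j$. By Eq. (19), the triples $(m,n,j)$ have $u=o(m)$ and $y=o(m)$.

### B. Normal Form

Now take *any* sequence of triples with $m\to\infty$ and $u,y=o(m)$. For use in Section V, we allow $\kappa$ to vary along the sequence and converge to a positive limit. Eqs. (19) and (20) hold at $\nu^\circ$. So $F$ eventually has exactly two zeros, $\nu_+$ and $\nu_-$, in the disc $|\nu-\nu^\circ|<1$, and none on its boundary. Put

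$$
\varepsilon=\frac{\Delta^2}{2\pi m},\quad \Omega=1+|u|+|y|,\quad \delta=\varepsilon\Omega\to0,\quad u_\pm=\frac{u\pm\eta h}2,\quad v=y+\eta u .
$$

For $\nu=\nu^\circ+O(\delta)$ we have $\tilde k^2=\pi^2m^2/\Delta^2+u+O(\delta)$. Hence $\Delta\tilde k=\pi m+\varepsilon u+O(\delta/m)$. Up to errors $O(\delta/m)$, Eqs. (15) become

$$
\alpha=\pi m+2\varepsilon u_-,\qquad \beta=\pi m+2\varepsilon u_+,\qquad d=\pi n+\varepsilon v.\tag{21}
$$

Let $p(\nu)=\pi\nu/2-\varphi(a_0)-\pi/2-\pi j$. The value $p(\nu^\circ)=\gamma(\pi m-\Delta k)+O(1/m)$ is real and $O(\delta)$, and $p'=\pi/2+O(1/m)$. So there is a real $\nu^*=\nu^\circ+O(\delta)$ such that

$$
p(\nu)=\varepsilon(X+u_-)+O(\delta/m)\qquad\text{for}\quad \nu=\nu^*+2\varepsilon X/\pi,\quad X=O(\Omega).
$$

After subtracting $\pi/2+\pi j$, the phases in Eq. (17) at $a_0,a_1,b_0,b_1$ are

$$
p,\qquad p-\alpha,\qquad p+d-\tfrac12(\alpha-\beta),\qquad p+d-\tfrac12(\alpha+\beta).
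$$

Each is within $O(\delta)$ of a multiple of $\pi$, and the error in Eq. (17) is $O(m^{-2})=o(\delta)$. We may therefore linearize all four factors:

$$
\begin{aligned}
(-1)^nF_1&=\varepsilon^2\big[e^{h}(X-u_-)(X+v-u_+)+o(\Omega^2)\big],\\
(-1)^nF_0&=\varepsilon^2\big[e^{-h}(X+u_-)(X+v+u_+)+o(\Omega^2)\big].
\end{aligned}\tag{22}
$$

Subtraction gives $(-1)^nF=2\varepsilon^2[Q(X)+o(\Omega^2)]$, where

$$
Q(X)=X^2\sinh h+(v\sinh h-u\cosh h)X+u_-(u_+\sinh h-v\cosh h).
$$

The discriminant of $Q$ is

$$
(v\sinh h-\eta h\cosh h)^2+u^2-\eta^2h^2=-\mathcal E .
$$

The polynomials $Z\mapsto\Omega^{-2}Q(\Omega Z)$ have bounded coefficients and leading coefficient $\sinh h$. By Hurwitz's theorem, $\nu_\pm$ correspond to the roots of $Q$ up to errors $o(\Omega)$ in $X$. Thus $\nu_\pm=\nu^\circ+O(\delta)$, and

$$
(\nu_+-\nu_-)^2=-\Big(\frac{2\varepsilon}{\pi\sinh h}\Big)^2\big[\mathcal E(u,y)+o(\Omega^2)\big].\tag{23}
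$$

The pair is invariant under conjugation. It is therefore non-real exactly when the left side of Eq. (23) is negative.

The quadratic part of $\mathcal E$ is negative definite, so the pair is eventually real if $\Omega\to\infty$. Consequently the triples found in Section III A have bounded $\Omega$ and satisfy $\liminf\mathcal E\ge0$. Conversely, triples with $\mathcal E\ge\theta$ have bounded $\Omega$, and Eq. (23) gives Eq. (7).

Finally, for bounded $\Omega$ and large $m$, the integer $n$ is determined by $m$. Changing $j$ moves $\nu^\circ$ by at least $2$, and changing $m$ moves it by at least a constant times $m$. Different triples thus have disjoint discs. This proves Result 2.

## IV. Sporadic Modes: Counting Laws

Result 2 reduces the count to a lattice point problem. Let $T_\theta(M)$ be the number of triples with $m\le M$ and $\mathcal E\ge\theta$. The set $\{\mathcal E\ge\theta\}$ is bounded for every real $\theta$. So each $m$ contributes a bounded number of triples, all with $\nu^\circ=\pi^2m^2/(2\Delta^2)+O(1)$. For every $\theta>0$,

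$$
2T_\theta(M)-O(1)\le S(\Lambda)\le2T_{-\theta}(M)+O(1).\tag{24}
$$

In particular $S(\Lambda)=O(\sqrt\Lambda)$, which completes Result 1.

### A. Rational Asymmetry

Let $\eta$ have reduced denominator $q$. For large $m$, boundedness of $y$ forces $m\eta=n$. Then $q$ divides $m$ and $y=y_0$. So we must decide whether the line $y=y_0$ meets the ellipse. For any real $\eta$,

$$
\max_u\mathcal E(u,y_0)=\eta^2\left[h^2-\frac{Y^2}{1+\eta^2\sinh^2h}\right],\qquad Y=h\cosh h-\frac{(\eta^2-1)\Delta^2}{6}\sinh h.\tag{25}
$$

If $0<|\eta|<1$, then $Y>h\cosh h>h\sqrt{1+\eta^2\sinh^2h}$. The maximum is negative, and Eq. (24) shows that $S$ is bounded.

The values $\eta=0,1,-1$ give $a_i=b_i$, $a_0=b_1$ and $a_1=b_0$, respectively. In each case $F$ is a product of two functions of the form $C_1\Psi(z_1)+C_2\Psi(z_2)$, with real constants $|C_1|\ne|C_2|$. By Eq. (17), distant translates of such a factor converge along subsequences to nonzero real sinusoids. Their zeros are real and simple. The argument of Section III A then allows only finitely many non-real zeros in the strip. This proves Result 3(a).

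If $|\eta|>1$, rational or not, then $Y$ is a difference of two positive numbers, each smaller than $h\sqrt{1+\eta^2\sinh^2h}$. For the first this follows from $|\eta|>1$. For the second it follows from $|\eta|h>\eta^2\Delta^2/2$. So the maximum in Eq. (25) is positive, and the chord has length $L>0$.

For rational $\eta$ and $m=qr$, the quantity $u/4$ equals, modulo $1$, a constant plus

$$
q\gamma r-\frac{\pi^2q^2}{4\Delta^2}\,r^2 .
$$

By Weyl's theorem [12], a real polynomial with an irrational non-constant coefficient is equidistributed modulo $1$ along the integers. Hence an interval of $u$ of length $L'$ receives $\sim L'M/(4q)$ triples. Letting $\theta\to0$ in Eq. (24) proves Result 3(b).

### B. Irrational Asymmetry

Boundedness of $y$ requires $\|m\eta\|=O(1/m)$. For irrational $\eta$ such $m$ have density zero, so $S=o(\sqrt\Lambda)$.

For Eq. (8) we use two classical facts. The first is a case of Schmidt's theorem [13]: for each $C>0$ and almost every $\eta$,

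$$
\#\{(m,n):1\le m\le M,\ 0\le m\eta-n<C/m\}\sim C\log M .
$$

Apply it to $\pm\eta$ and all rational $C$, and put $w=m(m\eta-n)$. Outside one null set of $\eta$, every interval $I$ with rational endpoints contains $w$ for $\sim|I|\log M$ pairs with $m\le M$.

The second is Weyl's metric theorem [12], with shifts. If $m_i$ are distinct positive integers, then $m_i^2\chi-m_i\gamma$ is equidistributed modulo $1$ for almost every $\chi$. The shifts do not affect the usual proof. The average of the first $K$ exponentials in Weyl's criterion has mean square $1/K$ over any unit interval of $\chi$. It therefore tends to zero almost everywhere along square values of $K$, and then along all $K$.

Take $\chi=\pi^2/(4\Delta^2)$, which is proportional to $\kappa$. Modulo $1$,

$$
u/4=-(m^2\chi-m\gamma)+(3-c)/4,
$$

and the last term does not depend on $m$. The pairs with $w\in I$ eventually have distinct $m$, and there are countably many intervals $I$. So, for almost every $\kappa$ and every interval $I'$, the rectangle $I'\times I$ in the $(u,w)$ plane receives $\sim\frac14|I'||I|\log M$ triples.

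Inner and outer approximation by rectangles extends this to ellipses. In the $(u,w)$ plane the ellipse $\mathcal E>0$ has area

$$
\frac{\pi\eta^2h^2}{\sinh h}\cdot\frac{\Delta^2}{2\pi^2}.
$$

Since $2\log M\sim\log\Lambda$, letting $\theta\to0$ in Eq. (24) gives Eq. (8). This proves Result 3(c).

### C. Quality of Approximation

On $\{\mathcal E\ge0\}$ we have $|u|\le|\eta|h$ and $|y+\eta u|\le|\eta|h\coth(h/2)\le|\eta|(2+h)$. Hence

$$
|w|\le w_*\doteq\frac{\Delta^2}{2\pi^2}\Big[|\eta|\big(2+h+|\eta|h\big)+|y_0|\Big].
$$

By Eq. (24), $S$ is bounded whenever $w_*<\liminf m\|m\eta\|$. For the golden ratio this condition reads $w_*<1/\sqrt5$. Since $w_*\to0$ as $\kappa\to\infty$, the first half of Result 3(d) follows.

If $\eta$ is not badly approximable, choose pairs $(m,n)$ with increasing $m$ and $w\to0$. Along them $y\to y_0$, and for almost every $\kappa$ the values of $u$ are equidistributed modulo $4$. For $|\eta|>1$ the chord is nonempty. So infinitely many triples have $\mathcal E\ge\theta$ for some $\theta>0$. This proves the second half.

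## V. Spectral Expansion & Exceptional Points

We first prove the grouped expansion, and then show that its individual terms can be arbitrarily large.

### A. Convergence in Pairs

Successive cycles are independent. The Laplace transform of the flux is therefore $G/(1-G)=-F_1/F$. By Eq. (16) it is integrable on the line $\operatorname{Re}\nu=-\frac12$, so $J(t)$ is given by the inversion integral along that line.

Move the line to $\operatorname{Re}\nu=\mu_l$, choosing cuts $l\to\infty$ with $\cos\Delta k(\mu_l)\to0$. Such cuts exist because $k$ changes by $o(1)$ between cuts. Horizontal segments at infinity contribute nothing, by Eq. (16).

On the new line $|F_1/F|\le Ce^{-2\Delta|\operatorname{Im}k|}$, with $C$ independent of $l$. To see this, consider three ranges.

* For $|\operatorname{Im}\nu|\le R$, the function $F_1$ is bounded and $|F|$ is bounded below, by Section II B.
* For $|\operatorname{Im}k|$ above a sufficiently large constant, Eq. (16) gives $|G|\le\frac12$.
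* In between, $\operatorname{Re}k=k(\mu_l)+o(1)$. Eq. (16) then gives $\operatorname{Re}G<0$, so $|1-G|\ge1$.

The shifted integral is thus $O(\mu_le^{-\mu_lt/\tau})$, which tends to zero.

Group the residues within each rectangle of Section II B. A group has at most two terms, and integration over the boundary bounds its sum by $O(e^{-\mu_lt/\tau})$. At the rotating eigenvalues, Eq. (16) and Cauchy's estimate give $|dG/dk|\to2\Delta$. Their terms are therefore $O(me^{-t\operatorname{Re}\lambda_m^\pm})$. Both series converge absolutely, which proves Eq. (9).

### B. Dense Exceptional Points

Let $|\eta|>1$ and let $\eta$ not be badly approximable. Fix $\kappa_0$. Let $u_e$ be the right endpoint of the chord at $\kappa_0$, and choose $u'<u_e<u''$ with $u'$ inside the chord. Take pairs $(m,n)$ with $m\to\infty$ and $w\to0$. Choose $j$ so that $u$ stays bounded at $\kappa_0$.

The point $\nu^\circ$ does not depend on $\kappa$, whereas $-du/d\kappa$ is of order $m^2$ near $\kappa_0$. So $u$ sweeps $[u',u'']$ while $\kappa$ runs over an interval within $O(m^{-2})$ of $\kappa_0$. Section III B applies throughout these intervals.

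The function $(\nu_+-\nu_-)^2$ is real-analytic in $\kappa$, because symmetric functions of the two zeros are given by contour integrals over $|\nu-\nu^\circ|=1$. By Eq. (23) it is negative at $u'$ and positive at $u''$. It therefore has an isolated zero $\kappa_m$, where $F$ has a double zero, and $\kappa_m\to\kappa_0$. Eq. (23) also shows that $u\to u_e$ at these points.

It remains to check that $F_1\neq0$ at the double zero for large $m$. Otherwise $F_1=F_0=0$ along a subsequence, and the limits of the two quadratics in Eq. (22) have a common root. This requires $u=\pm\eta h$ or $v=\pm u$. On $\mathcal E=0$, the first case gives $v=\eta h\coth h$ and the second gives $v=\eta h\tanh h$. Since $y_0=v-\eta u$ in the limit, we would have

$$
\frac{y_0}{\eta h}\in\big\{\coth h\mp\eta,\ (1\mp\eta)\tanh h\big\}.
$$

The left side equals $(\eta^2-1)\Delta/(3W)$ and does not depend on $\kappa$. Each of the four expressions on the right is strictly monotone in $\kappa$. At most four values of $\kappa_0$ are thus excluded.

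For every other $\kappa_0$ and all large $m$, the transform $-F_1/F$ has a double pole at $\kappa=\kappa_m$. Eq. (11) has a one-dimensional solution space there, so two modes have merged into one. These exceptional points are dense in $\kappa$.

### C. Divergence

A simple zero $\nu$ of $F$ contributes the term $C_\nu e^{-\nu t/\tau}$ to Eq. (9), where $C_\nu=F_1(\nu)/(\tau F'(\nu))$. For integers $N\ge1$, let $\mathcal O_N$ be the set of $\kappa$ for which some simple zero satisfies

$$
\tau|C_\nu|>Ne^{N\operatorname{Re}\nu}.
$$

This set is open, because simple zeros move continuously.

As $\kappa\to\kappa_m$ with $\kappa\ne\kappa_m$, two simple zeros merge. At these zeros $F'$ tends to zero and $F_1$ does not, so $|C_\nu|\to\infty$. Hence each $\kappa_m$ lies in the closure of $\mathcal O_N$, and $\mathcal O_N$ is dense.

By Baire's theorem $\bigcap_N\mathcal O_N$ is a dense $G_\delta$ set. For $\kappa$ in this set and every $N\ge t/\tau$, some term of Eq. (9) exceeds $N/\tau$ in modulus. This completes Result 4.

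## VI. Conclusions & Path Forward

The two earlier descriptions of the hard model each capture one family of modes. Up to decay rate $\Lambda/\tau$ there are about $\Lambda$ real eigenvalues, and of order $\sqrt\Lambda$ rotating ones. The third family appears in neither description. It is finite for the symmetric temperatures used in the computations of [4], but infinite for almost all parameters.

For engineering, the sporadic modes described here decay too quickly to control the long-time recovery of an ensemble, and the coefficient in Eq. (8) is exponentially small at weak noise. They bear instead on modal calculations. Individual amplitudes can be arbitrarily large and nearly cancel, so neighboring modes should be kept or discarded together.

For statistical physics, the hard model is a simple non-equilibrium diffusion in which the number of oscillating modes depends on the Diophantine type of a control parameter.

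Two questions remain open. Result 2 does not decide triples whose points approach the boundary of the ellipse, which would require further terms of the phase $\varphi$. We also do not know whether the arithmetic structure survives in the soft model of [4], where switching occurs at a finite Poisson rate.

## Appendix A: Details of the Asymptotic Estimates

We use the following properties of the parabolic cylinder function $D_\nu$ [14, §§8.2, 8.4]. First, $H_\nu(z)=2^{\nu/2}e^{z^2/2}D_\nu(\sqrt2z)$, and

$$
D_\nu(\zeta)=\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\Big[e^{i\pi\nu/2}D_{-\nu-1}(i\zeta)+e^{-i\pi\nu/2}D_{-\nu-1}(-i\zeta)\Big].
$$

Second,

$$
D_\nu(0)=\frac{2^{\nu/2}\sqrt\pi}{\Gamma(\frac{1-\nu}2)},\qquad D_\nu'(0)=-\frac{2^{(\nu+1)/2}\sqrt\pi}{\Gamma(-\frac\nu2)} .
$$

Third, for bounded complex $\zeta$ and $|\omega|\to\infty$ with $|\arg\omega|\le\pi/2$,

$$
D_{-\omega}(\zeta)=2^{-1/2}\exp\Big(\frac\omega2-\frac\omega2\log\omega-\sqrt\omega\,\zeta\Big)\big[1+O(|\omega|^{-1/2})\big].
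$$

Define

$$
f_\pm(z)=\frac{D_{-\nu-1}(\pm i\sqrt2z)}{D_{-\nu-1}(0)} .
$$

The first two properties give the representation of $H_\nu$ through $\Psi$, with a prefactor that is analytic and nonzero for $\operatorname{Re}\nu>-1$. The third, with $\omega=\nu+1$ and $\sqrt{2\omega}=k+O(1/|k|)$, gives Eq. (13).

To prove Eq. (14), note that $f_\pm''+(k^2-z^2)f_\pm=0$ and $f_\pm(0)=1$. By Stirling's formula,

$$
f_\pm'(0)=\mp2i\,\frac{\Gamma(k^2/4+3/4)}{\Gamma(k^2/4+1/4)}=\mp ik+O(1/|k|).
$$

The function $g=e^{\mp i\varphi}$ has $g(0)=1$ and $g'(0)=\mp ik$, and it satisfies

$$
g''+(k^2-z^2)g=\Big(\pm\frac{iz}{k}-\frac{z^4}{4k^2}\Big)g .
$$

For bounded real $z$ and bounded $\operatorname{Im}k$, the difference $r=f_\pm-g$ therefore obeys

$$
r''+k^2r=z^2r+O(1/|k|),\qquad r(0)=0,\qquad r'(0)=O(1/|k|).
$$

The Green kernel $\sin\big(k(z-z')\big)/k$ is $O(1/|k|)$ in this range. Variation of constants and Gronwall's inequality give $r=O(|k|^{-2})$, which is Eq. (14).
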